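\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}

\newcommand{\ccert}{c_\mathrm{cert}}
\newcommand{\cuniv}{c_\mathrm{univ}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathcal{P}}

\title{Trading Confirmations for Counterexamples\\ in Attribute Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  On a set of $n$ attributes, Borchmann's general attribute exploration can be run so that
  the expert confirms the least possible number $b$ of implications.  The total number of
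  questions may still be exponential for very simple domains.  For every $k\ge1$ we give a
  deterministic strategy with at most $kb$ confirmations and at most
  $5kn\,((b+1)(\mu+1))^{1-1/k}N^{1/k}$ questions.  Here $\mu$ counts the irreducible closed
  sets of the domain, and $N<2^n$ counts the premises left open by the background
  knowledge.  Counterexamples may be partial.  For fixed $k\ge2$, no deterministic strategy
  can lower either exponent, even at the price of a factor polynomial in $n$.  We also give
  a randomized strategy whose expected numbers of confirmations and of counterexamples are
  both optimal up to factors and additive terms polynomial in $n$.  All bounds count
  questions, not computation time.
\end{abstract}

\section{Introduction}

Attribute exploration~\cite{GW} determines the implications that hold in a domain by
proposing implications to an expert, who either confirms them or supplies counterexamples.
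Borchmann~\cite{Bor} formulated the method for background knowledge given by two arbitrary
closure operators and for counterexamples that are only partly specified.  He proved that,
on a finite attribute set, asking about minimal open premises makes the number of
confirmations as small as it can be, namely the size $b$ of the canonical base relative to
the background knowledge.

This theorem says nothing about the rejected questions, although each of them obliges the
expert to produce an example.  Later work has treated non-implicational background
knowledge~\cite{BG} as well as constraints and parallel exploration~\cite{Kri}.  Borchmann,
Hanika and Obiedkov~\cite{BHO} obtain polynomially many questions by settling for an
approximation of the domain.  For exact exploration, Borchmann and Ganter~\cite[Sections~7
and~8]{BG} note that the irreducible closed sets are indispensable as counterexamples.  They
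do not expect an optimality result for the number of counterexamples, and they pose the
problem of minimizing the interaction with the expert.

The closest bounds come from query learning.  For monotone properties, the Dualize and
Advance algorithm~\cite{GKM} needs only polynomially many queries in terms of the number $n$
of attributes and the sizes of the two borders.  Horn theories can be learned with $O(nb)$
equivalence queries and $O(nb^2)$ membership or closure queries~\cite{AFP,ABT}.  Combining
these ideas with the simulation of membership queries in~\cite{BHO} leads to polynomially
many questions in terms of $n$, $b$ and the number $\mu$ of irreducible closed sets, and we
do not regard this alone as new.  However, these learners may refine each premise about $n$
times, and the optimality of the number of confirmations is lost.

Our purpose is to determine how many questions are saved by each additional confirmation per
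implication.  Let $N<2^n$ be the number of premises that the background knowledge leaves
open.  For every integer $k\ge1$ we find the canonical base with at most $kb$ confirmations
and at most
\[
  5kn\,\bigl((b+1)(\mu+1)\bigr)^{1-1/k}\,N^{1/k}
\]
questions, whichever partial counterexamples the expert chooses.  The case $k=1$ recovers
Borchmann's minimality result.  For fixed $k\ge2$, both exponents are best possible for
deterministic strategies.  Without background knowledge it follows that a budget of
$\alpha b$ confirmations, for a fixed real $\alpha\ge1$, costs $2^{n/\lfloor\alpha\rfloor}$
questions in the worst case, up to factors polynomial in $n$, $b$ and $\mu$.  Randomization
does not change this.  Polynomially many questions become possible precisely when $\alpha$
reaches the order $n/\log n$.

We then treat the counterexamples on the same footing as the confirmations.  Their least
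possible number $\rho$ can be attained against every expert.  Moreover, a single randomized
strategy needs, in expectation, only $O(n^3(b+1))$ confirmations and $O(n(\rho+1))$
counterexamples.  If counterexamples are fully specified, its expected number of questions
is $(1+\varepsilon)(b+\rho)+O(n^3(\min\{b,\rho\}+1)/\varepsilon)$ at most, for any chosen
$0<\varepsilon\le1$.

Sections~\ref{sec:prelim} and~\ref{sec:general} fix the notation and the model of
exploration.  Section~\ref{sec:stages} contains the main algorithm, and
Section~\ref{sec:lower} the lower bounds.  The randomized strategy follows in
Section~\ref{sec:balance}, and we end with some open questions.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $M$ is a finite set of $n\ge1$ attributes.  A \emph{closure operator} on $M$ is
an extensive, monotone and idempotent map $c$ on the subsets of $M$.  A set $X$ is
\emph{$c$-closed} if $c(X)=X$.  The families of closed sets are exactly the families that
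contain $M$ and are closed under intersection.  We write $c\le d$ if $c(X)\subseteq d(X)$
for all $X$, or equivalently if every $d$-closed set is $c$-closed.

A $c$-closed set $W\ne M$ is \emph{irreducible} if it is not the intersection of its
$c$-closed proper supersets.  Every closed set is the intersection of the irreducible sets
containing it, the empty intersection being $M$.

An \emph{implication} $A\to B$ is a pair of subsets of $M$.  It \emph{holds} for $c$ if
$B\subseteq c(A)$, and a set $X$ \emph{respects} it if $A\not\subseteq X$ or
$B\subseteq X$.

As in~\cite{Bor}, the \emph{background knowledge} consists of two closure operators
$\ccert\le\cuniv$, and the domain is an unknown closure operator $c$ with
$\ccert\le c\le\cuniv$.  There is \emph{no background knowledge} if $\ccert(X)=X$ and
$\cuniv(X)=M$ for all $X$.  A set $P$ is \emph{$\ccert$-pseudoclosed under $c$}, or just
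\emph{pseudoclosed}, if
\begin{enumerate}[i)]
\item $P=\ccert(P)\ne c(P)$, and
\item $c(Q)\subseteq P$ for every pseudoclosed $Q\subsetneq P$.
\end{enumerate}
A \emph{base} is a set of implications such that the $c$-closed sets are exactly the
$\ccert$-closed sets respecting all of them.  We use the known fact that the implications
$P\to c(P)$ with $P$ pseudoclosed form a base of least cardinality, the \emph{canonical
base}; see~\cite{GD,Stu,Dis} and~\cite[Section~5]{Bor}.

Our bounds involve the following numbers:
\begin{align*}
  b=b(c)&:=\text{the number of pseudoclosed sets},\\
  \mu=\mu(c)&:=\text{the number of irreducible sets of $c$},\\
  \rho=\rho(c)&:=\text{the number of irreducible sets of $c$ that are not $\cuniv$-closed},\\
  N&:=|\{X\subseteq M\mid X=\ccert(X)\ne\cuniv(X)\}|.
\end{align*}
Only $N$ is known before the exploration starts.  Without background knowledge we have
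$\rho=\mu$ and $N=2^n-1$.  If $\cuniv$ comes from a formal context with $g$ objects, then
$\mu\le\rho+g$, since a $\cuniv$-closed irreducible set of $c$ must be an object intent.

\section{General Attribute Exploration}
\label{sec:general}

To compare different ways of asking, we describe the setting of~\cite{Bor} without fixing a
rule for the choice of questions.

\begin{Definition}
  An \emph{expert for $c$} answers a question $A\to B$ as follows.  If $B\subseteq c(A)$, it
  \emph{confirms} the question.  Otherwise it \emph{rejects} the question and returns a
  \emph{counterexample} $(C,D)$ with
  \[
    A\subseteq C,\qquad B\cap D\ne\emptyset,\qquad c(C)\cap D=\emptyset.
  \]
  The expert is \emph{full} if always $D=M\setminus C$.  In this case $C$ is $c$-closed, and
  we call $C$ itself the counterexample.
\end{Definition}

These are the partial domain experts of~\cite{Bor}, and the full experts are those of
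classical exploration.  In our upper bounds the choice of counterexamples may even depend on
the earlier dialogue.  The operator $c$ is always fixed in advance.

\begin{Definition}
  At a given moment, a closure operator $d$ is \emph{compatible} if $\ccert\le d\le\cuniv$,
  all confirmed implications hold for $d$, and $d(C)\cap D=\emptyset$ for all
  counterexamples $(C,D)$ received.  We put
  \[
    \ell(A):=\bigcap_{d\text{ compatible}}d(A),\qquad
    u(A):=\bigcup_{d\text{ compatible}}d(A).
  \]
  A \emph{strategy} is given $\ccert$ and $\cuniv$, chooses questions depending on the
  earlier answers, and may stop only when $c$ is the only compatible operator.  A
  \emph{randomized} strategy may also toss coins, subject to the same stopping condition.
\end{Definition}

The map $\ell$ is the least compatible operator.  Its closed sets are the $\ccert$-closed
sets that respect the confirmed implications.  The map $u$ need not be idempotent.  Still,
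$u(X)=X$ says that $X$ is closed under all compatible operators, so the sets with this
property are closed under intersection.  Initially $\ell=\ccert$ and $u=\cuniv$.  Afterwards
$\ell(A)$ can only grow and $u(A)$ can only shrink, and always
$\ell(A)\subseteq c(A)\subseteq u(A)$.

If one of our algorithms calls for a question $A\to B$ with $B\subseteq\ell(A)$ or
$B\not\subseteq u(A)$, it treats the question as confirmed or rejected, respectively,
without consulting the expert.  Thus, as in~\cite{Bor}, the expert only sees undecided
implications.

The next observation is well known in the classical case, cf.~\cite[Section~7]{BG}.

\begin{Lemma}
  \label{lem:necessary}
  Every complete run of a strategy contains at least $b$ confirmations and at least $\rho$
  rejections.
\end{Lemma}
\begin{proof}
  At the end $\ell=c$, so the confirmed implications form a base.  For the second claim, let
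  the closed sets of $d$ be all intersections of $\cuniv$-closed sets and of sets $c(C)$,
  where $(C,D)$ ranges over the counterexamples.  Then $c\le d\le\cuniv$, and $d(C)=c(C)$
  for each counterexample.  Hence $d$ is compatible, and $d=c$.  Every irreducible set of
  $c$ is therefore $\cuniv$-closed or one of the sets $c(C)$.
\end{proof}

The result we want to strengthen says that the first bound can be attained.

\begin{Theorem}[{Borchmann~\cite[Section~5]{Bor}}]
  \label{thm:borchmann}
  There is a deterministic strategy for which every expert confirms exactly the $b$
  implications of the canonical base.
\end{Theorem}

Borchmann's strategy always asks about a minimal open premise.  Its mirror image attains the
second bound, even if the counterexamples are partial and badly chosen.

\begin{Proposition}
  \label{prop:mirror}
  Consider the strategy that asks $X\to u(X)$ for a maximal set $X$ with
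  $X=\ell(X)\ne u(X)$, as long as there is one.  Every expert rejects exactly $\rho$ of its
  questions.
\end{Proposition}
\begin{proof}
  Each answer excludes some compatible operator, so the process ends.  At the end every
  $\ell$-closed set is closed under all compatible operators, and thus only $\ell$ is
  compatible.

  For a chosen set $X$, let $X^+$ be the intersection of its $\ell$-closed proper supersets.
  By maximality these are fixed by $u$.  Hence $u(X^+)=X^+$, and so $X^+\ne X$.  For
  compatible $d$, the set $d(X)$ is $\ell$-closed and lies between $X$ and $X^+$, so it
  equals one of the two.  Thus $u(X)=X^+$, and a rejection leaves only operators with
  $d(X)=X$.  In that case $X$ is never chosen again.  It is not $\cuniv$-closed, and it is
  irreducible for $c$ because its $c$-closed proper supersets contain $X^+$.  So there are
  at most $\rho$ rejections, and Lemma~\ref{lem:necessary} gives equality.
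\end{proof}

Each of these two strategies controls just one kind of answer.  From now on we control both.

\section{Exploring in Stages}
\label{sec:stages}

We allow $k$ confirmations for each pseudoclosed set and use each of them to shrink the
region in which we search.  Searching with geometrically decreasing step sizes is familiar
from the egg dropping puzzle; see~\cite{IJM} for a version in a known ordered set.  Our
setting has two further difficulties.  The property of not being $c$-closed is not monotone,
so learning that a set is closed does not settle its subsets.  Also, the lattice in which we
search changes with every implication found.  We deal with the first difficulty by a
procedure that settles all subsets of a given set at a cost depending only on $\mu$ and $n$.
We deal with the second by measuring a region through the number of candidates it still
contains.

Our algorithms maintain a family $\PP$ of pseudoclosed sets $P$ with $\ell(P)=c(P)$, which
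is empty at the start.  Let $h$ be the closure operator whose closed sets are the
$\ccert$-closed sets respecting $P\to c(P)$ for all $P\in\PP$.  Then $h\le\ell\le c$.

\begin{Definition}
  A set $X$ is \emph{pending} if $X=h(X)\ne u(X)$.  For $A\subseteq M$, let $w(A)$ be the
  number of pending subsets of $A$.
\end{Definition}

Initially there are $N$ pending sets, and a set that is not pending never becomes pending.

\begin{Lemma}
  \label{lem:pending}
  The following statements hold at every moment.
  \begin{enumerate}[i)]
  \item A pseudoclosed set is pending if and only if it is not in $\PP$.
  \item If $P$ is a minimal pending set and $c(P)\ne P$, then $P$ is pseudoclosed.
  \item If no set is pending, then $\PP$ consists of all pseudoclosed sets, and $c$ is the
    only compatible operator.
  \end{enumerate}
\end{Lemma}
\begin{proof}
  The members of $\PP$ are not $h$-closed.  Let $Q\notin\PP$ be pseudoclosed.  Any $R\in\PP$
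  with $R\subseteq Q$ is a proper subset of $Q$, and so $c(R)\subseteq Q$.  Thus $Q$ is
  $h$-closed.  As $u(Q)\supseteq c(Q)\supsetneq Q$, it is pending.  This proves~i).

  In~ii), the set $P$ is $h$-closed and hence $\ccert$-closed.  A pseudoclosed
  $Q\subsetneq P$ is not pending, so $Q\in\PP$ by~i).  Since $P$ is $h$-closed, we get
  $c(Q)\subseteq P$.

  The first part of~iii) follows from~i).  If $d$ is compatible and no set is pending, then
  every $h$-closed set is $d$-closed.  Hence $d\le h\le\ell\le d$, and $d=h$.
\end{proof}

To \emph{probe} a set $X$ means to ask $X\to u(X)$ repeatedly until $\ell(X)=u(X)$.  This
determines $c(X)$.  A rejection removes an attribute from $u(X)$ and a confirmation ends the
probe, so a probe takes at most $n$ questions.  We call it a \emph{hit} if $c(X)\ne X$, and
a \emph{miss} otherwise.  A hit contains at most one confirmation.  A miss contains none,
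and afterwards $X$ is not pending.

\begin{Definition}
  Let $A$ be $h$-closed.  A \emph{sweep} of $A$ repeats the following step until a hit
  occurs or $w(A)=0$.  If $A$ has pending proper subsets, probe a maximal one among them.
  Otherwise probe $A$.
\end{Definition}

\begin{Lemma}
  \label{lem:sweep}
  In a sweep of $A$, at most $\mu$ probes of proper subsets of $A$ are misses.  In
  particular, a sweep consists of at most $\mu+1$ probes.
\end{Lemma}
\begin{proof}
  Let $X$ be maximal among the pending proper subsets of $A$, and suppose that $c(X)=X$.
  Then
  \[
    X=\bigcap\{W\cap A\mid W\text{ irreducible for }c,\ X\subseteq W,\ A\not\subseteq W\},
  \]
  and the family on the right is nonempty because $X\ne A$.  Its members are $h$-closed
  proper subsets of $A$ containing $X$.  If all of them were different from $X$, none would
  be pending.  They would then be fixed by $u$, and so would their intersection $X$, which
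  is impossible as $X$ is pending.

  Therefore $X=W\cap A$ for some irreducible $W$.  There are at most $\mu$ such sets, and
  none is missed twice.  Any other probe ends the sweep.
\end{proof}

Note that the lemma does not require $A$ to be $c$-closed.  We can now state the algorithm.
It needs no knowledge of $b$ or $\mu$, and uses a variable $\nu$ as a guess for the length
of a sweep.

\begin{Algorithm}[Exploration in $k$ Stages]
  \label{alg:stages}
  Let $k\ge1$ be an integer.  Start with $\PP:=\emptyset$ and $\nu:=1$.  Repeat the
  following \emph{round}, and stop with output $\{P\to c(P)\mid P\in\PP\}$ as soon as no set
  is pending.
  \begin{enumerate}[i)]
  \item Let $i:=|\PP|+1$ and $U:=M$.
  \item For $j=1,\dots,k-1$ carry out \emph{stage $j$}, which repeats the following steps
    until a hit occurs.
    \begin{enumerate}[(a)]
    \item Let $t:=\nu^{j/k}(N/i)^{1-j/k}$.  If $w(U)\le t$, let $A:=U$.  Otherwise let $A$
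      be minimal among the $h$-closed subsets of $U$ with $w(A)>t$.
    \item Sweep $A$.  If the sweep has not ended after $\nu$ probes, interrupt it and double
      $\nu$.
    \item If the sweep ended with a hit at a set $X$, let $U:=X$.
    \end{enumerate}
  \item In \emph{stage $k$}, probe minimal pending subsets of $U$, one after the other,
    until a hit occurs at some set $P$.  Add $P$ to $\PP$.
  \end{enumerate}
\end{Algorithm}

\begin{Theorem}
  \label{thm:main}
  Let $\ccert\le c\le\cuniv$ be closure operators on a set of $n$ attributes, and let
  $k\ge1$.  With any expert for $c$, Algorithm~\ref{alg:stages} determines $c$ and returns
  its canonical base.  The expert confirms at most $kb$ questions, and the total number of
  questions is at most
  \[
    5kn\,\bigl((b+1)(\mu+1)\bigr)^{1-1/k}\,N^{1/k}.
  \]
\end{Theorem}
\begin{proof}
  The operator $h$ does not change until the end of a round.  So a set at which a hit has
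  occurred stays pending until then.  In particular, $U$ is pending throughout the stages
  $2,\dots,k$, and in every stage there is a set to probe as long as any set is pending.
  Each miss removes a pending set, so there are at most $N$ misses in the whole run.  Hence
  every stage ends with a hit, except that the algorithm may stop during stage~$1$.

  By Lemma~\ref{lem:pending}, each completed round adds a new pseudoclosed set to $\PP$, and
  the output is correct.  There are thus exactly $b$ completed rounds, and at most one
  further round, which has no hit.  So there are $kb$ hits and at most $kb$ confirmations.

  Put $S:=(b+1)(\mu+1)$ and $T:=S^{1-1/k}N^{1/k}$.  It remains to show that there are at
  most $5kT$ probes.  If $k=1$ or $S>N$, then $T\ge N\ge b$, and the number of probes is at
  most $N+kb\le(k+1)T$.  So let $k\ge2$ and $S\le N$, which gives $S\le T$.

  By Lemma~\ref{lem:sweep}, a sweep can be interrupted only if $\nu\le\mu$.  Therefore
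  $\nu\le\bar\nu:=2(\mu+1)$ at all times, and the interrupted sweeps together contain at
  most $2\mu$ probes.

  We claim that at the end of a stage $j<k$ in round $i$,
  \begin{equation}
    \label{eq:invariant}
    w(U)\le\bar\nu^{\,j/k}(N/i)^{1-j/k}.
  \end{equation}
  Consider the last sweep of the stage, with its values $A$ and $t$ and its hit $X$.  The
  set $X$ and the $i-1$ members of $\PP$ were all pending initially, so $i\le N$ and
  $t\ge1$.  If $w(A)\le t$ when $A$ was chosen, then $w(X)\le t$.  Otherwise, either
  $X\subsetneq A$, and $w(X)\le t$ by the minimality of $A$, or $X=A$, and then
  $w(X)=1\le t$ because $A$ is probed last.  This proves~\eqref{eq:invariant}.

  Call a sweep \emph{large} if it starts with $w(A)>t$ and ends with $w(A)=0$.  A sweep that
  is not large is interrupted, or ends with a hit, or has $A=U$ and ends with $w(U)=0$.  The
  second case occurs $(k-1)b$ times.  The third is possible only in stage~$1$, where it ends
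  the algorithm.  Hence the sweeps that are not large contain at most
  \begin{equation}
    \label{eq:small}
    2\mu+\bigl((k-1)b+1\bigr)(\mu+1)\le(k+1)S\le(k+1)T
  \end{equation}
  probes.

  A large sweep in stage $j$ of round $i$ has at most $\nu$ probes and removes more than $t$
  pending subsets of $U$.  We charge its probes evenly to these sets.  Each of them receives
  at most
  \begin{equation}
    \label{eq:price}
    \nu/t=(\nu i/N)^{1-j/k}\le(\bar\nu i/N)^{1-j/k},
  \end{equation}
  and no set is charged twice.  For $j=1$ we sum over all rounds at once.  Since
  $\bar\nu i\le2S$, the large sweeps of all first stages contain at most
  $N(2S/N)^{1-1/k}\le2T$ probes.

  For $2\le j<k$, we apply~\eqref{eq:invariant} to stage $j-1$ and use~\eqref{eq:price}.
  The large sweeps of stage $j$ in round $i$ then contain at most
  \[
    \bar\nu^{\,(j-1)/k}(N/i)^{1-(j-1)/k}\cdot(\bar\nu i/N)^{1-j/k}
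    =\bar\nu^{\,1-1/k}(N/i)^{1/k}
  \]
  probes.  Stage $k$ probes distinct pending subsets of $U$, so by~\eqref{eq:invariant} it
  obeys the same bound.  As $\sum_{i=1}^b i^{-1/k}\le\frac{k}{k-1}b^{1-1/k}$, the sum of
  these bounds over the stages $2,\dots,k$ of all rounds is at most
  \[
    k\,(\bar\nu b)^{1-1/k}N^{1/k}\le2kT.
  \]
  Together with~\eqref{eq:small} we obtain at most $(3k+3)T\le5kT$ probes.
\end{proof}

For $k=1$ only the last stage remains, and we recover Theorem~\ref{thm:borchmann}.  For
$k=2$ the bound is already $O(n(b+\mu+1)\sqrt N)$.  Since $N<2^n$, a large $k$ removes the
exponential factor altogether.

\begin{Corollary}
  \label{cor:poly}
  Let $n\ge2$ and $k=\lceil n/\log_2n\rceil$.  Then Algorithm~\ref{alg:stages} needs at most
  $kb$ confirmations and at most $5kn^2(b+1)(\mu+1)$ questions.
\end{Corollary}

\section{Bounding the Number of Questions from Below}
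\label{sec:lower}

We now examine how far Theorem~\ref{thm:main} can be improved.  All experts in this section
are full, so the results also apply to classical attribute exploration.  We start from the
usual counting argument for search with few positive answers.

Call a finite family $\mathcal E$ of experts \emph{uniform} if its members have pairwise
different operators, and any two members that reject the same question return the same
counterexample.  A question is \emph{critical} if some members confirm it and others reject
it.

\begin{Lemma}
  \label{lem:count}
  Let $k\ge1$ be an integer, $0\le\alpha<k+1$ and $\delta:=1-\alpha/(k+1)$.  Run a
  randomized strategy with an expert drawn uniformly at random from a uniform family
  $\mathcal E$.  If the expected number of confirmed critical questions is at most $\alpha$,
  then the expected number of questions is at least
  \[
    \frac\delta2\Bigl(\bigl(\delta|\mathcal E|/2\bigr)^{1/k}-1\Bigr).
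  \]
\end{Lemma}
\begin{proof}
  Let $Q:=(\delta|\mathcal E|/2)^{1/k}-1$.  We may assume $Q\ge0$.  For fixed coin tosses, a
  run is determined by the positions of its confirmed critical questions, and different
  members of $\mathcal E$ have different complete runs.  So at most
  $(Q+1)^k=\delta|\mathcal E|/2$ members have a run with at most $Q$ questions and at most
  $k$ confirmed critical questions.  By Markov's inequality, the second condition holds with
  probability at least $\delta$.  Hence more than $Q$ questions are asked with probability
  at least $\delta/2$.
\end{proof}

The first consequence is that the factor $N^{1/k}$ is needed for every choice of background
knowledge.

\begin{Theorem}
  \label{thm:every}
  Let $\ccert\le\cuniv$ be arbitrary with $N\ge1$, and let $k,\alpha,\delta$ be as in
  Lemma~\ref{lem:count}.  Suppose that a randomized strategy needs at most $\alpha$
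  confirmations in expectation for every full expert with $b=1$.  Then for some full expert
  with $b=1$ and $\mu\le\mu(\ccert)^2$, its expected number of questions is at least
  \[
    \frac\delta2\Bigl(\Bigl(\frac{\delta N}{2n}\Bigr)^{1/k}-1\Bigr).
  \]
\end{Theorem}
\begin{proof}
  There is an attribute $m$ such that at least $N/n$ of the $\ccert$-closed sets $P$ satisfy
  $m\in\cuniv(P)\setminus P$.  For each such $P$, let the closed sets of $c_P$ be the
  $\ccert$-closed sets respecting $P\to\{m\}$.  Then $\ccert\le c_P\le\cuniv$.  The set $P$
  is the least $\ccert$-closed set that is not $c_P$-closed.  So the operators $c_P$ differ
  from each other and from $\ccert$, and $b(c_P)=1$.

  Let $X$ be $c_P$-closed, and let $\mathcal W$ be the family of irreducible sets of
  $\ccert$ that contain $X$.  If $m\in X$, then all members of $\mathcal W$ are
  $c_P$-closed.  Otherwise $P\not\subseteq W$ for some $W\in\mathcal W$, and $X$ is the
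  intersection of the $c_P$-closed sets $W\cap W'$ with $W'\in\mathcal W$.  Hence every
  irreducible set of $c_P$ is an intersection of two, possibly equal, irreducible sets of
  $\ccert$.  This gives $\mu(c_P)\le\mu(\ccert)^2$.

  For every $A$, the set $c_P(A)$ equals $\ccert(A)$ or $\ccert(A\cup\{m\})$, and the latter
  set is always $c_P$-closed.  When rejecting $A\to B$, the expert for $c_P$ can therefore
  return $\ccert(A\cup\{m\})$ if this set does not contain $B$, and $\ccert(A)$ otherwise.
  These experts form a uniform family, and Lemma~\ref{lem:count} applies.
\end{proof}

Without background knowledge we have $\mu(\ccert)=n$.  So every strategy with the optimality
property of Theorem~\ref{thm:borchmann} asks $\Omega(2^n/n)$ questions for some domain with
$b=1$ and $\mu\le n^2$.  One might suspect that this only reflects the tiny budget for such
domains.  However, an additional allowance of polynomially many confirmations does not help.

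\begin{Theorem}
  \label{thm:additive}
  Fix an integer $k\ge1$, a real number $0\le\alpha<k+1$ and a polynomial $\gamma$, and
  assume that there is no background knowledge.  Suppose that a randomized strategy needs at
  most $\alpha b+\gamma(n)$ confirmations in expectation for every full expert.  Then, for
  all large $n$, there is a full expert with $b,\mu\le\poly(n)$ for which the expected
  number of questions is at least $2^{n/k}/\poly(n)$.
\end{Theorem}
\begin{proof}
  Fix $\alpha'$ with $\alpha<\alpha'<k+1$.  Let $r\ge1$ be the least integer with
  $\alpha(2^r+r)+\gamma(n)\le\alpha'2^r$.  Then $2^r\le\poly(n)$.  Split $M$ into $r$ pairs
  and a set $Y$ of $n-2r$ attributes.  A \emph{selector} is a set consisting of one element
  from each pair.  For every selector $V$ choose a set $P_V\subseteq Y$.  Call the $r$ pairs
  and the $2^r$ sets $V\cup P_V$ \emph{forbidden}, and let the closed sets of $c$ be $M$ and
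  all sets without a forbidden subset.  Different choices give different operators.  The
  implications $F\to M$ with $F$ forbidden form a base, so $b\le2^r+r$.

  The closed sets other than $M$ are exactly the subsets of the at most $2^rn$ sets
  \[
    V\cup(Y\setminus\{p\})\quad(p\in P_V),\qquad (V\setminus\{v\})\cup Y\quad(v\in V).
  \]
  A subset omitting two or more elements of such a set is the intersection of two larger
  closed sets.  Therefore $\mu\le2^rn(n+1)$.

  If $A\to B$ does not hold for $c$, then $A$ is closed, and we let the expert return $A$.
  The answer can depend on $P_V$ only if $A\setminus Y=V$, in which case we speak of a
  $V$-question.  Choose all sets $P_V$ independently and uniformly at random.  The expected
  number of confirmations is at most $\alpha'2^r$.  So for some $V$ the expected number of
  confirmed $V$-questions is at most $\alpha'$, and this remains true after fixing the sets
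  $P_{V'}$ with $V'\ne V$ suitably.  The $2^{n-2r}$ choices of $P_V$ now give a uniform
  family in which every critical question is a $V$-question.  Lemma~\ref{lem:count}, applied
  with $\alpha'$, proves the claim.
\end{proof}

It remains to explain the product of $b$ and $\mu$ in Theorem~\ref{thm:main}, where
Lemma~\ref{lem:necessary} would suggest their sum.  For this we hide the pseudoclosed sets
among the points of a finite geometry.  A few lines suffice as counterexamples for almost
all other points, but a strategy cannot find these lines without having too many other lines
confirmed.

\begin{Theorem}
  \label{thm:product}
  Let $q\ge3$ be a prime, $s:=q^q$ and $1\le k\le q^2$.  There is background knowledge with
  $n=q^3$ and $N\le3s^2$ that has the following property.  If a deterministic strategy needs
  at most $kb$ confirmations for every full expert, then for some full expert with $b=s/q$
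  and $\mu\le3q^2s$ it asks at least
  \[
    \frac{s^2}{2e\,(eq^2)^k}
  \]
  questions.
\end{Theorem}
\begin{proof}
  Let $\FF$ be the field with $q$ elements, $I:=\{1,\dots,q\}$ and $M:=I\times\FF^2$.  For
  $x,y,z\in\FF^I$ and $\lambda\in\FF$ we call
  \[
    \{(i,x_i,y_i)\mid i\in I\}\quad\text{and}\quad
    \{(i,\xi,\lambda\xi+z_i)\mid i\in I,\ \xi\in\FF\}
  \]
  a \emph{point} and a \emph{line of slope $\lambda$}, respectively.  The point is a subset
  of the line if and only if $y=\lambda x+z$.  There are $s^2$ points and $qs$ lines.  Each
  line contains $s$ points, each point lies on one line of every slope, and two lines of
  different slopes intersect in a point.  A \emph{fragment} of a point or line is its
  intersection with $J\times\FF^2$ for some $J\subsetneq I$.  No fragment contains a point.

  The set $M$, the points, the lines and their fragments form a family closed under
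  intersection.  Indeed, two lines or line fragments of the same slope intersect in a line
  or line fragment.  Any other two members different from $M$ have at most one common
  element in each plane $\{i\}\times\FF^2$, so they intersect in a point or point fragment.
  Let $\ccert$ be the closure operator of this family, and let $\cuniv$ be constantly $M$.
  There are at most $q(q+1)^q\le3qs$ lines and line fragments, and $(q^2+1)^q\le2s^2$ points
  and point fragments.  Hence $N\le3s^2$.

  Let $b:=s/q$.  For a set $Z$ of $b$ points, let the closed sets of $c_Z$ be $M$ and the
  $\ccert$-closed sets containing no point of $Z$.  The $\ccert$-closed sets that are not
  $c_Z$-closed are the points of $Z$ and the lines through them, and their closure is $M$.
  So the pseudoclosed sets are exactly the points of $Z$.

  Call a point outside $Z$ \emph{exceptional} if at least $q-1$ of the lines through it
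  contain a point of $Z$.  Every other point outside $Z$ is an intersection of two
  $c_Z$-closed lines, and every point fragment is an intersection of two line fragments.
  Thus every irreducible set of $c_Z$ is a line, a line fragment or an exceptional point.

  Choose $Z$ uniformly at random.  For a given point to be exceptional, $Z$ must contain
  $q-1$ further points on different lines through it.  These points are distinct, so the
  probability of this event is at most
  \[
    q\,s^{q-1}(b/s^2)^{q-1}=q^{2-q}=q^2/s.
  \]
  By Markov's inequality, at least half of all $Z$ have at most $2q^2s$ exceptional points.
  We call these sets \emph{good}.  They satisfy $\mu(c_Z)\le3qs+2q^2s\le3q^2s$.

  If $A\to B$ does not hold for $c_Z$, then $\ccert(A)$ is $c_Z$-closed, and we let the
  expert return this set.  Questions with $B\subseteq\ccert(A)$ are always confirmed.  We
  say that any other question is \emph{about} $\ccert(A)$.  Such a question is confirmed if
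  and only if $\ccert(A)$ is not $c_Z$-closed.  A run of the strategy is therefore
  determined by
  \begin{enumerate}[i)]
  \item the set of lines about which some question is confirmed, and
  \item the set of positions at which a question about a point is confirmed for the first
    time for that point.
  \end{enumerate}
  The first set has at most $kb\le qs$ elements, and the second at most $b$.  Let $Q$ be the
  largest number of questions for a good $Z$.  Then $Q\ge b$ by Lemma~\ref{lem:necessary}.
  Different sets $Z$ have different runs.  Using $\sum_{j\le a}\binom vj\le(ev/a)^a$ for
  $1\le a\le v$, we get
  \[
    \frac12\Bigl(\frac{s^2}{b}\Bigr)^{b}\le\frac12\binom{s^2}{b}
    \le\Bigl(\frac{eqs}{kb}\Bigr)^{kb}\Bigl(\frac{eQ}{b}\Bigr)^{b}.
  \]
  As $qs/b=q^2$, taking $b$-th roots yields $s^2\le2e\,(eq^2)^k\,Q$.
\end{proof}

We can now say precisely in which sense Theorem~\ref{thm:main} is optimal.

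\begin{Corollary}
  \label{cor:optimal}
  The following statements hold.
  \begin{enumerate}[i)]
  \item Fix $k\ge1$ and $x,y\ge0$.  Suppose that for all background knowledge there are
    deterministic strategies with at most $kb$ confirmations and at most
    $\poly(n)\,((b+1)(\mu+1))^xN^y$ questions.  Then $y\ge1/k$ and $x+y\ge1$.
  \item Fix a real number $\alpha\ge1$, and assume that there is no background knowledge.
    The least $\theta$ for which $\alpha b+\poly(n)$ confirmations and
    $2^{\theta n}\poly(n,b,\mu)$ questions can be guaranteed together is
    $\theta=1/\lfloor\alpha\rfloor$.
  \item Without background knowledge, $\alpha(n)\,b$ confirmations and $\poly(n,b,\mu)$
    questions can be guaranteed together for some $\alpha(n)=O(n/\log n)$, and only if
    $\alpha(n)=\Omega(n/\log n)$.
  \end{enumerate}
  Statements~ii) and~iii) hold for deterministic strategies, and also for randomized
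  strategies with bounds in expectation.
\end{Corollary}
\begin{proof}
  Theorem~\ref{thm:every}, with $\alpha=k$ and no background knowledge, gives $y\ge1/k$.  In
  Theorem~\ref{thm:product} we have $(b+1)(\mu+1)\le8qs^2$ and $N\le3s^2$, and $s$ grows
  faster than every polynomial in $n=q^3$.  This gives $x+y\ge1$.  Statement~ii) follows
  from Theorems~\ref{thm:main} and~\ref{thm:additive} with $k=\lfloor\alpha\rfloor$.  The
  upper bound in~iii) is Corollary~\ref{cor:poly}.  For the lower bound, note that
  $\alpha(n)\ge1$ by Lemma~\ref{lem:necessary}, and apply Theorem~\ref{thm:every} with
  $k=\lfloor2\alpha(n)\rfloor$.  Then $\delta\ge1/2$, so $2^{n/k}\le\poly(n)$.
\end{proof}

\section{Balancing Confirmations and Counterexamples}
\label{sec:balance}

By Theorem~\ref{thm:product}, a product of $b$ and $\mu$ is unavoidable for deterministic
strategies with a constant number of confirmations per implication.  We now show that the
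product disappears if we allow randomization and polynomially many confirmations per
implication.  In fact, both bounds of Lemma~\ref{lem:necessary} can then be approached at
once.

We use the halving principle of learning theory~\cite{Lit}, with weights that favor
operators having a short description.  For $\ccert\le d\le\cuniv$, put
$\sigma(d):=\min\{b(d),\rho(d)\}$ and give $d$ the \emph{weight} $8^{-n\sigma(d)}$.

\begin{Lemma}
  \label{lem:halving}
  During a run with an expert for $c$, the total weight of the compatible operators can drop
  by a factor of at least two at most $\Lambda:=3n\sigma(c)+2$ times in succession.
\end{Lemma}
\begin{proof}
  An operator $d$ is determined by its canonical base.  It is also determined by its
  irreducible sets that are not $\cuniv$-closed.  Hence at most $4^{nj}+2^{nj}$ operators
  have $\sigma(d)=j$, and the initial weight is at most $\sum_{j\ge0}2\cdot2^{-nj}\le4$.
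  The operator $c$ has weight $2^{-3n\sigma(c)}$ and always remains compatible.
\end{proof}

Let $p(A,m)$ be the fraction of the current compatible weight carried by the operators $d$
with $m\in d(A)$.  It is monotone in $A$, and positive exactly if $m\in u(A)$.

We ask $A\to\{m\}$ for a maximal $A$ for which this implication is unlikely.  A confirmation
then halves the weight.  After a rejection we hope that $A$ is an irreducible set, so that a
counterexample was needed in any case.  Verifying this every time would take up to $n$
confirmations per irreducible set, which is too many when $\rho$ is much larger than $b$.
So we verify at random, and the longer we see no failure, the less often we do so.

\begin{Algorithm}[Balanced Exploration]
  \label{alg:balanced}
  Let $0<\varepsilon\le1$ and $K:=1+1/\varepsilon$.  Start with $\PP:=\emptyset$ and
  $\tau:=0$.  As long as some set is pending, carry out an \emph{iteration}, which consists
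  of one of the following two steps.
  \begin{enumerate}[i)]
  \item If $0<p(A,m)\le1/2$ for some $A$ and $m$, choose such a pair with $A$ maximal for
    this $m$, and ask $A\to\{m\}$.  If it is rejected, increase $\tau$ by one, and then
    perform the following \emph{check} with probability $K/(K+\tau)$.  Ask
    $A\cup\{a\}\to\{m\}$ for the attributes $a\in M\setminus A$ in turn.  At the first
    rejection, end the check, say that it has \emph{failed}, and set $\tau:=0$.
  \item If there is no such pair, ask $P\to u(P)$ for a minimal pending set $P$.  If it is
    confirmed, add $P$ to $\PP$.
  \end{enumerate}
  Finally, output $\{P\to c(P)\mid P\in\PP\}$.
\end{Algorithm}

\begin{Theorem}
  \label{thm:balanced}
  Let $\ccert\le c\le\cuniv$ be closure operators on a set of $n$ attributes, and let
  $\sigma:=\min\{b,\rho\}$.  With any expert for $c$, Algorithm~\ref{alg:balanced} always
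  determines $c$ and returns its canonical base.  The expected numbers of confirmations and
  of rejections are at most
  \[
    b+\frac{15n^3(\sigma+1)}{\varepsilon}
    \qquad\text{and}\qquad
    (1+\varepsilon)\kappa\rho+9n(\sigma+1),
  \]
  respectively, where $\kappa=1$ if the expert is full and $\kappa=n$ in general.
\end{Theorem}
\begin{proof}
  Call an iteration \emph{surprising} if its first question is confirmed in step~i), if it
  contains a failed check, or if its question is rejected in step~ii).  Each such iteration
  at least halves the compatible weight.  This is clear in the first case.  In the second
  case, maximality and monotonicity give $p(A\cup\{a\},m)>1/2$ at the start of the
  iteration, and at its end no operator with $m\in d(A\cup\{a\})$ is compatible.  In the
  third case, the counterexample excludes some $m$ from $u(P)$, and we had $p(P,m)>1/2$
  because step~i) was not applicable.  By Lemma~\ref{lem:halving}, there are at most
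  $\Lambda$ surprising iterations.

  A confirmation in step~ii) shows that $c(P)=u(P)\ne P$.  By Lemma~\ref{lem:pending}, it
  adds a new pseudoclosed set to $\PP$, so this happens at most $b$ times.  A pair $(A,m)$
  is chosen at most once in step~i), since afterwards $p(A,m)\in\{0,1\}$.  Thus the number
  of iterations is bounded independently of the coin tosses, and the output is correct by
  Lemma~\ref{lem:pending}.

  We next count the rejections.  Call a rejection of the first question $A\to\{m\}$ of
  step~i) \emph{useful} if $m\in c(A\cup\{a\})$ for all $a\in M\setminus A$, and
  \emph{wasted} otherwise.  Let $R_1$ and $R_2$ be the numbers of useful and of wasted
  rejections.  All other rejections occur in surprising iterations, at most one in each.

  For a useful rejection, $A$ is maximal with $m\notin c(A)$.  So $A$ is $c$-closed, and it
  is irreducible because its closed proper supersets contain $m$.  It is not
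  $\cuniv$-closed, since $p(A,m)$ was positive.  As no pair is chosen twice, we get
  $R_1\le n\rho$.  A full expert must return a closed superset of $A$ without $m$, that is,
  $A$ itself.  Afterwards $u(A)=A$, so $A$ is not chosen again with any attribute.  In both
  cases $R_1\le\kappa\rho$.

  Let $f$ be the number of failed checks so far, and put $\Phi:=\tau-Kf$.  Initially
  $\Phi=0$, and always $\Phi\ge-K\Lambda$.  After a useful rejection a check cannot fail, so
  the iteration increases $\Phi$ by one.  After a wasted rejection a check fails whenever it
  is performed.  Write $\tau$ for the value of the counter after its increase.  Given
  everything before the coin toss, the expected change of $\Phi$ in such an iteration is
  \[
    1-\frac{K}{K+\tau}\,(\tau+K)=-\frac1\varepsilon.
  \]
  No other iteration changes $\Phi$.  Summing over the iterations gives
  $\EE R_1-\EE R_2/\varepsilon\ge-K\Lambda$, and therefore
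  \[
    \EE R_2\le\varepsilon\kappa\rho+(1+\varepsilon)\Lambda.
  \]
  So the expected number of rejections is at most $(1+\varepsilon)\kappa\rho+3\Lambda$.
  Since $\Lambda+1\le3n(\sigma+1)$, the second bound follows.

  Finally, the failed checks divide the run into at most $\Lambda+1$ periods.  Within one
  period, the coins are tossed with the counter values $1,2,\dots$, which do not exceed
  $n2^n$.  The probabilities of a check in one period thus add up to at most
  \[
    \sum_{\tau=1}^{n2^n}\frac{K}{1+\tau}\le K\ln(1+n2^n)\le2nK\le\frac{4n}{\varepsilon}.
  \]
  Hence the expected number of checks is at most $4n(\Lambda+1)/\varepsilon$.  Each check
  contains at most $n$ confirmations, and there are at most $b+\Lambda$ confirmations
  outside the checks.  The expected total is at most $b+5n^2(\Lambda+1)/\varepsilon$, which
  gives the first bound.
\end{proof}

For partial counterexamples, the factor $\kappa=n$ is optimal up to a factor $O(\log n)$
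among strategies with $\poly(n,b,\rho)$ expected questions.  To see this, take no background
knowledge and consider the $2^n-1$ operators with exactly two closed sets $W$ and $M$.  They
have $\rho=1$.  They also have $b\le n+1$, since $\emptyset\to W$ and the implications
$\{a\}\to M$ with $a\notin W$ form a base.  Let the expert reject $A\to B$ by a pair
$(A,\{m\})$ with $m\in B\setminus c(A)$.

Suppose that a strategy needs at most $Q$ questions and $r$ rejections in expectation for
each of these experts.  With probability at least $1/2$ it needs at most $4Q$ questions and
at most $4r$ rejections.  For fixed coin tosses, a run is determined by the positions and
the attributes $m$ of its rejections.  Therefore $(4nQ+1)^{4r}\ge(2^n-1)/2$, and
$Q\le\poly(n)$ forces $r=\Omega(n/\log n)$.

Comparing Theorem~\ref{thm:balanced} with the lower bounds $b$ and $\rho$ of
Lemma~\ref{lem:necessary}, we arrive at the announced statement.

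\begin{Corollary}
  With $\varepsilon=1$ and any expert, Algorithm~\ref{alg:balanced} needs $O(n^3(b+1))$
  confirmations and $O(n(\rho+1))$ counterexamples in expectation.  With a full expert and
  any $0<\varepsilon\le1$, its expected number of questions is at most
  \[
    (1+\varepsilon)(b+\rho)+\frac{24n^3(\min\{b,\rho\}+1)}{\varepsilon}.
  \]
\end{Corollary}

\section{Conclusions}

The minimality theorem for attribute exploration is the first case of a trade-off.  With $k$
confirmations per implication of the canonical base, the number $N$ of open premises enters
the number of questions only through its $k$-th root.  For fixed $k$ and deterministic
strategies, the exponents of our bound are optimal.  With polynomially many confirmations
per implication and random checks, the expected number of counterexamples is close to its
own minimum as well.

We have counted only the work of the expert.  As stated, Algorithm~\ref{alg:stages} inspects
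all pending sets, and Algorithm~\ref{alg:balanced} even sums over all compatible operators.
Some inefficiency is to be expected.  Babin~\cite{Bab} has shown that the canonical base of
a formal context cannot be computed in output-polynomial time unless
$\mathrm P=\mathrm{NP}$, and a formal context can play the role of the expert.  We leave
open whether Theorem~\ref{thm:balanced} has a deterministic counterpart, and how far its
factor $n^3$ can be reduced.

\end{document}
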